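\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[colorlinks=false]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\curl}{\operatorname{curl}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cJ}{\mathcal{J}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks[1]

\title[Deep Learning without Regularity Assumptions]{Deep Learning Methods for the Three-Dimensional Navier-Stokes Equations without Regularity Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that minimizing residuals over neural networks solves the three-dimensional Navier-Stokes equations with no-slip boundary conditions for arbitrary square integrable data and on any time interval, whether or not the flow becomes singular. The loss is the usual sum of mean squares, plus a term which prevents violations of the constraints from doing positive work. Its infimum over networks with $N$ neurons tends to zero, at an explicit rate for Lipschitz data, and near-minimizers converge strongly in $L^2$ to the set of Leray-Hopf solutions. The main step is a global regularity theorem: the unmodified momentum equation has smooth solutions which satisfy the energy inequality up to an arbitrarily small error and whose divergence is arbitrarily small in $L^2$.
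\end{abstract}

\maketitle

\section{Introduction}

Neural networks have become a common trial space for partial differential equations. The usual procedure \cite{RPK,SS} inserts a network into the equation and into the initial and boundary conditions, and minimizes the sum of the mean squares of the residuals. It requires no mesh, and incompressible flow was among its first applications.

For the Navier-Stokes equations in three dimensions, the solutions known to exist for all data and all times are the weak solutions of Leray and Hopf \cite{Leray,Hopf}. Their smoothness cannot be taken for granted. Indeed, a finite time singularity under smooth forcing was announced in \cite{OAI}; see also \cite{CCN}. The classical convergence theory of Galerkin and finite element methods does not need smoothness, because these methods inherit the energy inequality and therefore converge to weak solutions along subsequences \cite{Temam}.

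The error analysis of residual minimization has followed a different path. Biswas, Tian and Ulusoy \cite{BTU} showed that a suitable loss can be made small, and that a small loss implies a small error. They work in two dimensions, and point out that the argument carries over to three dimensions for as long as a strong solution exists. Their loss contains the regularizing term $\lambda\|u\|^4_{L^4(0,T;H^1)}$, which is finite on a Leray-Hopf solution only if that solution is regular. De Ryck, Jagtap and Mishra \cite{DJM}, building on \cite{MM}, treated the mean-square loss on the torus. They assume a classical solution, and their constants depend on the $C^1$ norm of the network. Further error estimates in two dimensions appear in \cite{CG,LLY}, and generalization bounds in \cite{AKFM}. We know of no published result on the mean-square loss which reaches past a singularity.

The difficulty is to show that the loss can be made small at all. The available proofs approximate the exact solution by a network, and this requires $u\cdot\nabla u\in L^2$ in space and time. For a Leray-Hopf solution the energy bound gives only $L^{5/4}$. Smooth divergence-free fields with small residual are known to exist when the residual is measured in $L^s_tL^q_x$ with $2/s+3/q>4$ \cite{SvW}, whereas the mean square corresponds to $2/s+3/q=5/2$. The familiar regularizations, such as Leray's mollification or hyperviscosity, alter the momentum equation by a term that is not known to be small in $L^2$.

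The goal of this paper is to remove the regularity assumption. Our starting point is a feature of the method that is central in \cite{BTU}: a network is incompressible only approximately. There the divergence is an error, to be removed by the Hodge decomposition. Here we use it to prevent singularities. We leave the momentum equation as it is and replace $\dv u=0$ by the pressure law
\begin{equation}\label{law}
p+\tfrac12|u|^2=-\log_+\Big(\frac{M}{\max(1,|u|)}\Big)\dv u,
\end{equation}
where $M$ is large. The resulting system has global solutions whose speed does not exceed $M$, up to the contribution of the force, and which satisfy
\[
\int_0^T\!\!\int_\Omega(\dv u)^2\,dx\,dt\le \frac{K}{\log M}.
\]
From these we construct networks with small loss for arbitrary data. They have the additional property that their divergence does almost no positive work on the fluid. We add this requirement to the loss. The new term vanishes on exact solutions, and it supplies the energy inequality. As a result, near-minimizers always converge to the set of Leray-Hopf solutions. On any initial interval where the solution is strong, they also satisfy an error estimate whose constant does not depend on the network.

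Several earlier ideas enter the proofs. With a large constant in place of the logarithm, \eqref{law} is a version of Temam's penalty method \cite{Tem68}. Systems of that kind were studied in \cite{PS,Rusin} as models that share the regularity problem of the Navier-Stokes equations. With zero in place of the logarithm one obtains a system of Burgers type, which is globally regular by the maximum principle (compare \cite{PR}) but is far from incompressible. The law \eqref{law} passes from the first system to the second slowly enough that little dissipation takes place at the speeds where the fluid is easily compressed. That bounds on $p$ or on $p+\frac12|u|^2$ prevent singularities, or prevent loss of energy, is known from \cite{SeSv,Kuk}. Test functions of the form $h(|u|)u$ are familiar in compressible flow \cite{Hoff,MV}. Finally, an entropy inequality was built into a loss function for scalar conservation laws in \cite{DMM}.

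Section \ref{Sec:Prelim} fixes the class of networks and recalls an approximation theorem. Section \ref{Sec:Main} states the results. The system with the pressure law \eqref{law} is analyzed in Section \ref{Sec:Par}, and the results on the loss function are proved in Section \ref{Sec:NS}.

\section{Preliminaries}\label{Sec:Prelim}

Throughout, $\Omega\subset\R^3$ is a bounded domain with smooth boundary and outer normal $n$. We fix $T>0$ and put $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. The viscosity is $1$. The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ denote the spatial $L^2$ norm and inner product, and $s_+=\max(s,0)$, $\log_+s=(\log s)_+$.

\subsection{Neural Networks}
A network is a map
\[
(x,t)\longmapsto (u,p)=A_{l+1}\circ\sigma\circ A_l\circ\cdots\circ\sigma\circ A_1(x,t)\in\R^3\times\R,
\]
where the $A_j$ are affine and $\sigma=\tanh$ acts on each component. We write $\mathscr F_N$ for the set of networks with at most $N$ hidden neurons in total. Networks are smooth. No bound on the weights, no boundary condition and no divergence constraint is imposed on them.

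\subsection{Function Approximation}
The following crude form of the known approximation rates is enough for us.

\begin{theorem}\label{thm:appr}
Let $B\subset\R^4$ be a closed box. There is a constant $C$ such that for every $\varphi\in C^4(B;\R^4)$ and every integer $m\ge1$, some network $\varphi_m$ with at most $Cm^4$ neurons satisfies
\[
\|\varphi-\varphi_m\|_{C^2(B)}\le Cm^{-1}\|\varphi\|_{C^4(B)}.
\]
\end{theorem}

This follows from Jackson's theorem on simultaneous approximation by polynomials \cite{BBL}. Indeed, by taking divided differences in the weights as in \cite{Mh}, a polynomial of degree $m$ in four variables is a $C^2$ limit of networks with $Cm^4$ neurons. See \cite{DLM} for sharper statements.

\section{Main results}\label{Sec:Main}

For a pair $(u,p)$ we write
\[
\omega=\curl u,\qquad \Pi=p+\tfrac12|u|^2 .
\]
The identity $u\cdot\nabla u+\nabla p=\omega\times u+\nabla\Pi$ holds whether or not $\dv u=0$.

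\subsection{Parabolic case}
Let $D\subset\R^3$ be a bounded open set and let $a:[0,\infty)\to[0,\infty)$ be bounded and continuous. Consider the system
\begin{equation}\label{par}
\begin{split}
\partial_tu-\Delta u+\omega\times u+\nabla\Pi&=f,\\
\Pi&=-a(|u|)\dv u,\\
u|_{\partial D}=0,\qquad u(\cdot,0)&=u_0 .
\end{split}
\end{equation}
A \emph{bounded solution} is a bounded field $u\in L^2(0,T;H^1_0(D))$, with $\partial_tu\in L^2(0,T;H^{-1}(D))$, which satisfies \eqref{par} in the sense of distributions. For $L\ge1$ put
\begin{equation}\label{aL}
a_L(s)=(L-\log_+s)_+ .
\end{equation}
This is the coefficient in \eqref{law} with $M=e^L$.

\begin{theorem}\label{thm:par}
Let $u_0$ and $f$ be bounded, and let $L\ge1$ satisfy $e^L\ge\|u_0\|_{L^\infty}$. Then \eqref{par} with $a=a_L$ has a bounded solution on $D\times(0,T)$ such that
\begin{gather}
|u|\le e^L+T\|f\|_{L^\infty},\qquad \sup_{[0,T]}\|u\|^2+\int_0^T\|\nabla u\|^2dt\le K,\label{bounds}\\
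\int_0^T\|\dv u\|^2dt\le \frac KL .\label{divsmall}
\end{gather}
The constant $K$ depends only on upper bounds for $|D|$, $T$, $\|u_0\|_{L^\infty}$ and $\|f\|_{L^\infty}$.
\end{theorem}

From these solutions we obtain classical ones. An arbitrarily small mean-square violation of incompressibility thus suffices for global regularity, at an arbitrarily small cost in energy.

\begin{theorem}\label{thm:smooth}
Let $u_0\in C_c^\infty(\Omega)$, and let $f\in C^\infty(\overline Q)$ vanish near $\overline\Sigma$. For every $\varepsilon>0$ there is $(u,p)\in C^\infty(\overline Q)$ such that
\[
\partial_tu-\Delta u+u\cdot\nabla u+\nabla p=f,\qquad u|_{\partial\Omega}=0,\qquad u(\cdot,0)=u_0,
\]
and
\begin{equation}\label{smoothsmall}
\iint_Q(\dv u)^2+\iint_Q(\Pi\dv u)_+\le\varepsilon .
\end{equation}
In particular, for $0\le s\le t\le T$,
\[
\|u(t)\|^2+2\int_s^t\|\nabla u\|^2d\tau\le\|u(s)\|^2+2\int_s^t(f,u)\,d\tau+2\varepsilon .
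\]
\end{theorem}

\subsection{Incompressible Navier-Stokes Equations}
We now turn to the problem
\begin{equation}\label{NS}
\begin{split}
\partial_tv-\Delta v+v\cdot\nabla v+\nabla\pi&=f,\\
\dv v&=0,\\
v|_{\partial\Omega}=0,\qquad v(\cdot,0)&=u_0 .
\end{split}
\end{equation}
Here $f\in L^2(Q)$ and $u_0\in H$, the closure in $L^2(\Omega)$ of the smooth, compactly supported, divergence-free fields. The definitions of Leray-Hopf and strong solutions are recalled in Section \ref{Sec:frame}. For a smooth pair $(u,p)$ let
\[
R=\partial_tu-\Delta u+u\cdot\nabla u+\nabla p-f .
\]
The usual loss is
\[
\cL(u,p)=\|R\|^2_{L^2(Q)}+\|\dv u\|^2_{L^2(Q)}+\|u\|^2_{L^2(\Sigma)}+\|u(\cdot,0)-u_0\|^2 .
\]
To it we add the positive part of the work done by the violations of the two constraints:
\begin{equation}\label{loss}
\cW(u,p)=\iint_Q(\Pi\dv u)_++\iint_\Sigma\big(u\cdot(\partial_nu-\Pi n)\big)_+,\qquad \cJ=\cL+\cW .
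\end{equation}
Like $\cL$, the term $\cW$ is an integral of pointwise quantities, so it can be sampled at the same collocation points. It vanishes on smooth solutions of \eqref{NS}.

First, a small loss forces the velocity to be close to a weak solution.

\begin{theorem}\label{thm:conv}
Let $(u_k,p_k)\in C^2(\overline Q)$ satisfy $\cJ(u_k,p_k)\to0$. Then a subsequence of $u_k$ converges, strongly in $L^2(Q)$ and weakly in $L^2(0,T;H^1(\Omega))$, to a Leray-Hopf solution of \eqref{NS}.
\end{theorem}

While the solution is strong there is an explicit estimate. The interval on which the loss is computed may extend past a singularity.

\begin{theorem}\label{thm:err}
Suppose that \eqref{NS} has a strong solution $v$ on $[0,T']$, where $T'\le T$. If $(u,p)\in C^2(\overline Q)$ and $\cJ(u,p)\le\varepsilon^2\le1$, then
\[
\|u-v\|_{L^\infty(0,T';L^2(\Omega))}+\|u-v\|_{L^2(0,T';H^1(\Omega))}\le C\varepsilon^{1/2},
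\]
where $C$ depends only on $\Omega$, $T$, $f$ and $v$.
\end{theorem}

The reverse direction is our main result on the loss. It makes no assumption on the solutions of \eqref{NS}.

\begin{theorem}\label{thm:inf}
For every $u_0\in H$, $f\in L^2(Q)$ and $T>0$,
\[
\lim_{N\to\infty}\ \inf_{\mathscr F_N}\cJ=0 .
\]
If in addition $u_0$ and $f$ are Lipschitz and $u_0|_{\partial\Omega}=0$, then
\begin{equation}\label{rate}
\inf_{\mathscr F_N}\cJ\le C(\log N)^{-1/2}\qquad(N\ge2),
\end{equation}
where $C$ depends only on $\Omega$, $T$ and the Lipschitz norms of $u_0$ and $f$.
\end{theorem}

It follows that the scheme converges for all data, and that this conclusion is stable under perturbation of the data.

\begin{theorem}\label{thm:method}
Let $(u_{0,N},f_N)\to(u_0,f)$ in $L^2(\Omega)\times L^2(Q)$, with $u_0\in H$. Let $\cJ_N$ be the loss \eqref{loss} with data $(u_{0,N},f_N)$, and let $(u_N,p_N)\in\mathscr F_N$ satisfy
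\[
\cJ_N(u_N,p_N)-\inf_{\mathscr F_N}\cJ_N\to0 .
\]
Then the distance in $L^2(Q)$ from $u_N$ to the set of Leray-Hopf solutions of \eqref{NS} tends to zero.
\end{theorem}

\begin{remark}
The loss $\cL$ alone does not bound the energy. Take zero data, $0\ne\phi\in C_c^\infty(\Omega)$ and $\theta\in C_c^\infty(0,T)$, and put $u=\theta\nabla\phi$, $\Pi=\theta\Delta\phi-\theta'\phi$. Then $\cL=\|\Delta\phi\|^2\int\theta^2dt$, which can be small while $\sup|\theta|$ is large. Theorem \ref{thm:err} is therefore false without $\cW$.
\end{remark}

\begin{remark}
We do not prove that every Leray-Hopf solution is a limit of networks with vanishing loss. Nor do we prove Theorem \ref{thm:inf} with the divergence measured in $L^4(0,T;L^2)$, as it is in \cite{BTU}. Our argument uses the mean square of the divergence, which scales like the energy. Finally, as in \cite{BTU}, the results concern the value attained by the integrated loss. The optimization algorithm and the quadrature are not analyzed.
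\end{remark}

\section{Parabolic System: Proofs of Main Theorems}\label{Sec:Par}

The nonlinearity $\omega\times u$ is orthogonal to $u$ at every point. It therefore disappears when the equation is tested with any scalar multiple of $u$. The first lemma records what this gives.

\begin{lemma}\label{lem:ex}
Let $u_0$ and $f$ be bounded, let $M\ge\max(1,\|u_0\|_{L^\infty})$, and suppose that $a=0$ on $[M,\infty)$. Then \eqref{par} has a bounded solution with $|u|\le M+T\|f\|_{L^\infty}$.

Moreover, let $h:[0,\infty)\to[0,\infty)$ be bounded, nondecreasing, Lipschitz and piecewise $C^1$, with $sh'(s)$ bounded. Put $\Psi(s)=\int_0^srh(r)\,dr$. Then for $t\in[0,T]$,
\begin{equation}\label{weighted}
\begin{split}
\int_D\Psi(|u(t)|)+\int_0^t\!\!\int_D\Big[h|\nabla u|^2&+\Big(ha-\frac14|u|h'a^2\Big)(\dv u)^2\Big]\\
&\le\int_D\Psi(|u_0|)+\int_0^t\!\!\int_Dh\,f\cdot u,
\end{split}
\end{equation}
where $h$, $h'$ and $a$ are evaluated at $|u|$.
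\end{lemma}

\begin{proof}
Put $M_1=M+T\|f\|_{L^\infty}$ and $\tau(u)=u\min(1,M_1/|u|)$. We first solve the truncated problem
\begin{equation}\label{trunc}
\langle\partial_tu,\varphi\rangle+(\nabla u,\nabla\varphi)+(a(|u|)\dv u,\dv\varphi)+(\omega\times\tau(u),\varphi)=(f,\varphi)
\end{equation}
for all $\varphi\in H^1_0(D)$, with $u(0)=u_0$. Use Galerkin approximations $u^j$ in the eigenfunctions of the Dirichlet Laplacian. Testing with $u^j$ bounds them in $L^\infty(0,T;L^2)\cap L^2(0,T;H_0^1)$. Since $a$ and $\tau$ are bounded, $\partial_tu^j$ is bounded in $L^2(0,T;H^{-1})$. By the Aubin-Lions lemma, a subsequence converges weakly in $L^2(0,T;H^1_0)$ and almost everywhere. The coefficients $a(|u^j|)$ and $\tau(u^j)$ then converge boundedly almost everywhere. As \eqref{trunc} is linear in $\nabla u$, the limit is a solution.

Let $G(u)=h(|u|)u$. This is the gradient of $\Psi(|u|)$ with respect to $u$, and it is a Lipschitz map of $\R^3$ with $G(0)=0$. Thus $G(u)\in L^2(0,T;H^1_0)$, and mollification in time gives
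\[
\langle\partial_tu,G(u)\rangle=\frac d{dt}\int_D\Psi(|u|).
\]
We have $(\omega\times\tau(u))\cdot G(u)=0$, and almost everywhere
\[
\nabla u:\nabla G(u)=h|\nabla u|^2+|u|h'\,\big|\nabla|u|\big|^2,\qquad
\dv G(u)=h\dv u+h'\,u\cdot\nabla|u| .
\]
Take $\varphi=G(u)$ in \eqref{trunc}. The only spatial term on the left without a sign satisfies
\[
\big|a\,h'\,(\dv u)\,u\cdot\nabla|u|\big|\le |u|h'\,\big|\nabla|u|\big|^2+\frac14|u|h'a^2(\dv u)^2 .
\]
This proves \eqref{weighted}.

It remains to remove the truncation. Let $m(t)=M+t\|f\|_{L^\infty}$, and repeat the computation with the time-dependent weight $h(s)=(1-m(t)/s)_+$. The test function and its gradient vanish almost everywhere on $\{|u|\le m\}$, and $a(|u|)=0$ on the complement. The term containing $a$ therefore drops out, and
\[
\frac12\frac d{dt}\int_D(|u|-m)_+^2\le\int_D(|f|-m')(|u|-m)_+\le0 .
\]
Hence $|u|\le m\le M_1$ and $\tau(u)=u$.
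\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:par}:}
\begin{proof}
Apply Lemma \ref{lem:ex} with $a=a_L$ and $M=e^L$. The choice $h=1$ in \eqref{weighted} is the energy inequality, and \eqref{bounds} follows. Now choose
\[
h(s)=\frac{1+L}{1+a_L(s)} .
\]
This function is constant on $[0,1]$ and on $[e^L,\infty)$. In between, $sa_L'(s)=-1$, so that $sh'=h/(1+a)$. For almost every $s$ we thus have
\[
\frac14sh'a^2\le\frac14ha .
\]
Since $(\dv u)^2\le3|\nabla u|^2$, the bracket in \eqref{weighted} is at least
\[
h\Big(\frac13+\frac34a\Big)(\dv u)^2\ge\frac13h(1+a)(\dv u)^2=\frac{1+L}3(\dv u)^2 .
\]

The right side of \eqref{weighted} is bounded independently of $L$. Indeed, for $0\le y\le L$,
\[
(1+y)(1+L-y)=1+L+y(L-y)\ge1+L .
\]
With $y=\min(L,\log_+s)$ this shows that $h(s)\le1+\log_+s\le1+s$. Therefore
\[
\frac{1+L}3\int_0^T\|\dv u\|^2dt\le\frac12\int_D|u_0|^2(1+|u_0|)+\|f\|_{L^\infty}\int_0^T\!\!\int_D(|u|+|u|^2),
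\]
and the energy bound gives \eqref{divsmall}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:smooth}:}
\begin{proof}
Let $(u,\Pi)$ be given by Theorem \ref{thm:par} with $D=\Omega$ and $K/L<\varepsilon$. Then $\Pi\in L^2(Q)$ and $\Pi\dv u\le0$. Choose $\Pi_k\in C_c^\infty(Q)$ with $\Pi_k\to\Pi$ in $L^2(Q)$, and consider
\begin{equation}\label{burgers}
\partial_tu_k-\Delta u_k+\omega_k\times u_k=f-\nabla\Pi_k,\qquad u_k|_{\partial\Omega}=0,\qquad u_k(\cdot,0)=u_0,
\end{equation}
where $\omega_k=\curl u_k$. Lemma \ref{lem:ex} with $a=0$ provides a bounded solution.

This solution is smooth. Each component solves a heat equation with right side bounded by $C_k(1+|\nabla u_k|)$. By the $L^r$ theory of the heat equation and the parabolic Sobolev embedding \cite{LSU}, the gradient improves from $L^2$ to $L^{10/3}$, then to $L^{10}$, and then to a H\"older class. The data vanish near $\partial\Omega$, so the compatibility conditions of all orders hold. Schauder estimates give $u_k\in C^\infty(\overline Q)$.

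Let $w=u_k-u$. We have
\[
\omega_k\times u_k-\omega\times u=\omega_k\times w+(\curl w)\times u,
\]
and the first term on the right is orthogonal to $w$. Also $\|\curl w\|^2+\|\dv w\|^2=\|\nabla w\|^2$, since $w\in H_0^1$. Consequently
\[
\frac12\frac d{dt}\|w\|^2+\|\nabla w\|^2\le\big(\|u\|_{L^\infty}\|w\|+\|\Pi_k-\Pi\|\big)\|\nabla w\| .
\]
Only the bound on $u$ enters here, and not the bound on $u_k$. By Gronwall's inequality, $u_k\to u$ in $L^2(0,T;H^1_0)$. Hence $\dv u_k\to\dv u$ in $L^2(Q)$ and $(\Pi_k\dv u_k)_+\to0$ in $L^1(Q)$. For large $k$ the pair $u_k$, $p_k=\Pi_k-\frac12|u_k|^2$ satisfies \eqref{smoothsmall}. The last assertion follows by testing \eqref{burgers} with $u_k$.
\end{proof}

For the rate \eqref{rate} we need slightly more than square integrability of the gradient. We use the perturbation argument of Meyers \cite{Meyers}, keeping track of $L$. It rests on the following known estimate \cite{DK}. For a bounded $C^2$ domain $D$ there are $\lambda\ge0$ and $C_0\ge1$, depending only on the $C^2$ character of $D$, with this property: for $F\in L^3(D\times(0,\infty))$, the solution of $\partial_tz-\Delta z+\lambda z=\dv F$ with zero initial and boundary values satisfies
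\begin{equation}\label{DK}
\|\nabla z\|_{L^3(D\times(0,\infty))}\le C_0\|F\|_{L^3(D\times(0,\infty))} .
\end{equation}
In $L^2$ the same estimate holds with constant $1$, by the energy identity.

\begin{lemma}\label{lem:meyers}
In Theorem \ref{thm:par}, suppose also that $D$ is of class $C^2$ and $u_0\in H^1_0(D)$. There are constants $c\in(0,1]$ and $C$ such that
\[
\|\nabla u\|_{L^q(D\times(0,T))}\le e^{CL},\qquad q=2+\frac cL .
\]
They depend only on the $C^2$ character and the diameter of $D$, on $\|\nabla u_0\|$, and on the quantities that determine $K$.
\end{lemma}

\begin{proof}
Put $A=2L$. For a matrix $\xi$ let $\mathcal A\xi=a_L(|u|)(\operatorname{tr}\xi)I-A\xi$. This map multiplies traceless matrices by $-A$ and multiples of the identity by $3a_L-A\in[-A,A]$. So $|\mathcal A\xi|\le A|\xi|$. The system \eqref{par} can be written as
\[
\partial_tu-(1+A)\Delta u=\dv(\mathcal A\nabla u)+f-\omega\times u .
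\]
Let $z_1$ solve $\partial_tz_1-(1+A)\Delta z_1=f-\omega\times u$ with the initial and boundary values of $u$. By \eqref{bounds}, the right side has $L^2$ norm at most $Ce^L$. Hence $z_1$ is bounded by $Ce^L$ in $L^\infty(0,T;H^1)\cap L^2(0,T;H^2)$, and $\|\nabla z_1\|_{L^3(D\times(0,T))}\le Ce^L$.

Let $SF=\nabla z$, where $\partial_tz-(1+A)\Delta z=\dv F$ with zero initial and boundary values. Then $\xi=\nabla u$ solves
\begin{equation}\label{fixed}
\xi=\nabla z_1+S\mathcal A\xi .
\end{equation}
Equip $L^r(D\times(0,T))$ with the norm $\|e^{-\lambda(1+A)t}\xi\|_{L^r}$. After rescaling time, \eqref{DK} shows that $S$ has norm at most $1/(1+A)$ for $r=2$, and at most $C_0/(1+A)$ for $r=3$. By the Riesz-Thorin theorem its norm for $r=q$ is at most $C_0^{3(q-2)/q}/(1+A)$. If $c$ is small, then $C_0^{3(q-2)/q}\le1+1/(2A)$. The norm of $S\mathcal A$ is then at most $1-\frac1{2(1+A)}$ for both $r=2$ and $r=q$. Thus \eqref{fixed} has a unique solution in $L^2$, and this solution lies in $L^q$. Removing the weight,
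\[
\|\nabla u\|_{L^q}\le2(1+A)e^{\lambda(1+A)T}\|\nabla z_1\|_{L^q}\le e^{CL}.\qedhere
\]
\end{proof}

\section{Navier-Stokes Equations: Proof of Main Theorems}\label{Sec:NS}

\subsection{Functional analytic framework.}\label{Sec:frame}
Let $\mathcal V$ be the space of divergence-free fields in $C_c^\infty(\Omega)$. Its closure in $L^2$ is $H$, and its closure in $H^1$ is $V=\{v\in H_0^1(\Omega):\dv v=0\}$; see \cite{Temam}.

A \emph{Leray-Hopf solution} of \eqref{NS} is a weakly continuous map $v:[0,T]\to H$, belonging to $L^2(0,T;V)$, with the following two properties. First,
\begin{equation}\label{weak}
(v(t),\varphi)+\int_0^t\big[(\nabla v,\nabla\varphi)+(v\cdot\nabla v,\varphi)\big]d\tau=(u_0,\varphi)+\int_0^t(f,\varphi)\,d\tau
\end{equation}
for all $\varphi\in\mathcal V$ and all $t$. Second,
\begin{equation}\label{EI}
\|v(t)\|^2+2\int_s^t\|\nabla v\|^2d\tau\le\|v(s)\|^2+2\int_s^t(f,v)\,d\tau
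\end{equation}
for $s=0$ and for almost every $s>0$, and for all $t\in[s,T]$.

A solution is \emph{strong} on $[0,T']$ if $v\in L^\infty(0,T';V)\cap L^2(0,T';H^2)$. In that case $\partial_tv\in L^2(0,T';L^2)$, and the pressure, normalized to have mean zero, lies in $L^2(0,T';H^1)$.

\subsection{Hodge decomposition.}
Let $\mathbb P$ be the orthogonal projection of $L^2(\Omega)$ onto $H$. As in \cite{BTU}, the divergence and boundary residuals control the gradient part of a network. We need this control only in $L^2$.

\begin{lemma}\label{lem:hodge}
For $w\in H^1(\Omega)$ we have $\|w-\mathbb Pw\|\le C\big(\|\dv w\|+\|w\|_{L^2(\partial\Omega)}\big)$.
\end{lemma}

\begin{proof}
Write $w-\mathbb Pw=\nabla\phi$, where $\phi\in H^1(\Omega)$ has mean zero. Then
\[
\|\nabla\phi\|^2=(w,\nabla\phi)=\int_{\partial\Omega}\phi\,w\cdot n-(\dv w,\phi).
\]
The trace and Poincar\'e inequalities finish the proof.
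\end{proof}

\subsection{Proofs.}
We begin with the energy inequality that the term $\cW$ provides.

\begin{lemma}\label{lem:energy}
Let $(u,p)\in C^2(\overline Q)$ and $\cJ(u,p)\le\varepsilon^2\le1$. Then
\[
\sup_{[0,T]}\|u\|^2+\int_0^T\|\nabla u\|^2dt\le C,
\]
and for $0\le s\le t\le T$,
\begin{equation}\label{aEI}
\|u(t)\|^2+2\int_s^t\|\nabla u\|^2d\tau\le\|u(s)\|^2+2\int_s^t(f,u)\,d\tau+C\varepsilon .
\end{equation}
Here $C$ depends only on $T$, $\|u_0\|$ and $\|f\|_{L^2(Q)}$.
\end{lemma}

\begin{proof}
Multiply $\partial_tu-\Delta u+\omega\times u+\nabla\Pi=f+R$ by $u$ and integrate by parts. This gives
\begin{equation}\label{EId}
\frac12\frac d{dt}\|u\|^2+\|\nabla u\|^2=(f+R,u)+W(t),
\end{equation}
where
\[
W(t)=\int_\Omega\Pi\dv u+\int_{\partial\Omega}u\cdot(\partial_nu-\Pi n),\qquad\int_0^TW_+\,dt\le\cW\le\varepsilon^2 .
\]
With $X=\sup_{[0,T]}\|u\|$ we obtain
\[
X^2\le(\|u_0\|+1)^2+2\sqrt T\,(\|f\|_{L^2(Q)}+1)X+2 .
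\]
So $X\le C$, and $\int_0^T|(R,u)|\,dt\le C\varepsilon$. Both claims now follow from \eqref{EId}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:conv}:}
\begin{proof}
By Lemma \ref{lem:energy}, $u_k$ is bounded in $L^\infty(0,T;L^2)\cap L^2(0,T;H^1)$. For $\varphi\in\mathcal V$,
\begin{equation}\label{tested}
\frac d{dt}(u_k,\varphi)=-(\nabla u_k,\nabla\varphi)-(u_k\cdot\nabla u_k,\varphi)+(f+R_k,\varphi),
\end{equation}
and the right side is bounded in $L^2(0,T)$. We apply the Arzel\`a-Ascoli theorem and use the density of $\mathcal V$ in $H$. This yields a subsequence and a weakly continuous $v:[0,T]\to H$ such that
\[
\sup_{[0,T]}|(\mathbb Pu_k-v,\psi)|\to0\qquad\text{for every }\psi\in L^2(\Omega).
\]
By Lemma \ref{lem:hodge}, $u_k-\mathbb Pu_k\to0$ in $L^2(Q)$. Hence $(u_k-v,\psi)\to0$ in $L^2(0,T)$ for every $\psi$, and $v$ is also the weak limit of $u_k$ in $L^2(0,T;H^1)$. Its divergence and trace vanish, so $v\in L^2(0,T;V)$.

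Since $H^1(\Omega)$ is compactly embedded in $L^2(\Omega)$, for each $\eta>0$ there are finitely many $\psi_j\in L^2(\Omega)$ such that
\[
\|w\|^2\le\eta\|w\|_{H^1}^2+\sum_j(w,\psi_j)^2\qquad\text{for all }w\in H^1(\Omega).
\]
Applying this to $u_k-v$ shows that $u_k\to v$ strongly in $L^2(Q)$. We can now pass to the limit in the integrated form of \eqref{tested}, which gives \eqref{weak}.

We have $u_k(0)\to u_0=v(0)$ in $L^2$. Along a further subsequence, $u_k(s)\to v(s)$ in $L^2$ for almost every $s$. Moreover $\|v(t)\|\le\liminf\|u_k(t)\|$ for every $t$. Thus \eqref{aEI} yields \eqref{EI}.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:err}:}
\begin{proof}
We follow the classical proof of weak-strong uniqueness \cite{Serrin} and keep the terms produced by the residuals. Put $w=u-v$ and $g=\dv u$. Testing the equation for $u$ with $v$, and the equation for $v$ with $u$, gives
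\begin{align*}
(\partial_tu,v)&=-(\nabla u,\nabla v)-(u\cdot\nabla u,v)+(f+R,v),\\
(\partial_tv,u)&=-(\nabla u,\nabla v)-(v\cdot\nabla v,u)+(f,u)+(\pi,g)+\int_{\partial\Omega}u\cdot(\partial_nv-\pi n).
\end{align*}
Since $v$ vanishes on $\partial\Omega$,
\begin{align*}
(u\cdot\nabla u,v)+(v\cdot\nabla v,u)&=-(w\cdot\nabla v,u)-(g,u\cdot v)\\
&=-(w\cdot\nabla v,w)+\big(g,\tfrac12|v|^2-u\cdot v\big).
\end{align*}
Combining these identities with \eqref{EId} and the energy identity for $v$, we find
\[
\frac12\frac d{dt}\|w\|^2+\|\nabla w\|^2=-(w\cdot\nabla v,w)+W(t)+E(t),
\]
where
\[
E=(R,w)+\big(g,\tfrac12|v|^2-u\cdot v-\pi\big)-\int_{\partial\Omega}u\cdot(\partial_nv-\pi n).
\]
By Lemma \ref{lem:energy}, $u$ is bounded in $L^\infty(0,T;L^2)$. The strong solution belongs to $L^2(0,T';L^\infty)$, and $\partial_nv-\pi n$ is square integrable on $\partial\Omega\times(0,T')$. Therefore $\int_0^{T'}(W_++|E|)\,dt\le C\varepsilon$. Finally,
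\[
|(w\cdot\nabla v,w)|\le\|\nabla v\|\,\|w\|_{L^4}^2\le C\|w\|^{1/2}\|w\|_{H^1}^{3/2}\le\frac12\|\nabla w\|^2+C\|w\|^2 .
\]
Since $\|w(0)\|\le\varepsilon$, Gronwall's inequality gives
\[
\sup_{[0,T']}\|w\|^2+\int_0^{T'}\|\nabla w\|^2dt\le C\varepsilon.\qedhere
\]
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:inf}:}
\begin{proof}
The data enter $\cJ$ only through $\|R\|_{L^2(Q)}^2$ and $\|u(\cdot,0)-u_0\|^2$. If $\cJ'$ is the loss with data $(u_0',f')$, the triangle inequality therefore gives
\begin{equation}\label{lip}
\big|\cJ^{1/2}-(\cJ')^{1/2}\big|\le\|u_0-u_0'\|+\|f-f'\|_{L^2(Q)} .
\end{equation}
By density, it suffices to prove \eqref{rate}. We will solve \eqref{par} on a slightly larger domain, mollify the solution, and approximate the result by a network. Below, $c$ and $C$ denote positive constants independent of the parameters $L$ and $\delta$.

\smallskip
\emph{Step 1: the solution on a larger domain.}
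Extend $u_0$ by zero, and extend $f$ to a bounded Lipschitz function on $\R^4$. For small $\delta\in(0,1)$ the sets
\[
D=\{x:\dist(x,\Omega)<\delta\}
\]
are smooth domains whose $C^2$ character is bounded uniformly in $\delta$. For large $L$, let $(u,\Pi)$ be the solution on $D\times(0,T+1)$ given by Theorem \ref{thm:par}, extended by zero outside $D$. Write $g=\dv u$ and $b=a_L(|u|)$, so that $\Pi=-bg$. Let $q$ be the exponent of Lemma \ref{lem:meyers}, and define $r$ by
\[
\frac1r=\frac12-\frac1q\ge\frac cL .
\]
The letter $\rho$ will stand for any quantity of the form $e^{CL}\delta^{c/L}$.

For $\zeta=(y,s)$ with $|y|<\delta$ and $0<s<\delta$, write $\phi_\zeta(x,t)=\phi(x+y,t+s)$. By \eqref{bounds} and the equation, $u$ is bounded by $C$ in $L^2H_0^1$ and $\partial_tu$ is bounded by $e^{CL}$ in $L^2H^{-1}$. The spatial translation changes $u$ by at most $C\delta$ in $L^2$. For the time translation we use $\|\phi\|^2\le\|\phi\|_{H^{-1}}\|\phi\|_{H^1_0}$. Together these give
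\[
\|u_\zeta-u\|_{L^2(Q)}\le e^{CL}\delta^{1/2}.
\]
Interpolating with the bound on $|u|$, and using that $a_L$ is $1$-Lipschitz, we get
\begin{equation}\label{transl}
\|u_\zeta-u\|_{L^r(Q)}+\|b_\zeta-b\|_{L^r(Q)}\le\rho .
\end{equation}

\smallskip
\emph{Step 2: the interior terms.}
Let $\eta\ge0$ be a smooth function with integral one and compact support in $\{|y|<1,\ 0<s<1\}$. Put $\eta_\delta=\delta^{-4}\eta(\cdot/\delta)$ and $\bar\phi=\int\eta_\delta(\zeta)\phi_\zeta\,d\zeta$. We estimate the loss of the pair
\[
\bar u,\qquad \hat p=\bar\Pi-\tfrac12|\bar u|^2 .
\]
On $\overline Q$ the equation \eqref{par} may be mollified, so the residual of this pair is
\[
R=\bar\omega\times\bar u-\overline{\omega\times u}+\bar f-f=\int\eta_\delta(\zeta)\,\omega_\zeta\times(\bar u-u_\zeta)\,d\zeta+\bar f-f .
\]
By H\"older's inequality, Lemma \ref{lem:meyers} and \eqref{transl}, we have $\|R\|_{L^2(Q)}\le\rho$. By \eqref{divsmall},
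\[
\|\dv\bar u\|^2_{L^2(Q)}=\|\bar g\|^2_{L^2(Q)}\le K/L .
\]
Next,
\[
\bar\Pi=-b\bar g+Z,\qquad Z=\int\eta_\delta(\zeta)(b-b_\zeta)\,g_\zeta\,d\zeta,
\]
and $\|Z\|_{L^2(Q)}\le\rho$ for the same reasons as for $R$. Since $b\ge0$,
\[
\iint_Q(\bar\Pi\bar g)_+\le\|Z\|_{L^2(Q)}\|\bar g\|_{L^2(Q)}\le\rho .
\]

\smallskip
\emph{Step 3: the initial and boundary terms.}
Test \eqref{par} with $u-u_0$. Since $\dv u_0=0$, we obtain, with norms taken over $D$,
\begin{align*}
\frac12\frac d{dt}\|u-u_0\|^2+\|\nabla u\|^2&\le(\nabla u,\nabla u_0)+(\omega\times u,u_0)+(f,u-u_0)\\
&\le\|\nabla u\|^2+e^{CL}.
\end{align*}
Hence $\|u(t)-u_0\|^2\le e^{CL}t$, and $\|\bar u(\cdot,0)-u_0\|^2\le\rho$.

Let $\Gamma=\{x:\dist(x,\partial\Omega)<\delta\}$. This layer is contained in $D$ and has volume at most $C\delta$. By Lemma \ref{lem:meyers},
\[
Y:=\int_0^{T+1}\!\!\int_\Gamma|\nabla u|^2\le C\delta^{1-2/q}\|\nabla u\|_{L^q}^2\le\rho .
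\]
A ball of radius $\delta$ meets $\partial\Omega$ in a set of area at most $C\delta^2$. So Jensen's inequality gives, for any $\phi$,
\[
\|\bar\phi\|^2_{L^2(\Sigma)}\le\frac C\delta\int_0^{T+1}\!\!\int_\Gamma|\phi|^2 .
\]
The field $u$ vanishes on $\partial D$. Integration along the normals to $\partial\Omega$ therefore gives $\int_\Gamma|u|^2\le C\delta^2\int_\Gamma|\nabla u|^2$. Also $|\Pi|\le\sqrt3L|\nabla u|$. It follows that
\[
\|\bar u\|^2_{L^2(\Sigma)}\le C\delta Y,\qquad\|\nabla\bar u\|^2_{L^2(\Sigma)}+\|\bar\Pi\|^2_{L^2(\Sigma)}\le CL^2\delta^{-1}Y .
\]
By the Cauchy-Schwarz inequality, the boundary part of $\cW$ is at most $CLY\le\rho$.

\smallskip
\emph{Step 4: the network.}
Choose $\delta=e^{-C_1L^2}$, with $C_1$ so large that each of the finitely many quantities $\rho$ above is at most $e^{-L}$. Then
\[
\cJ(\bar u,\hat p)\le C/L .
\]
Differentiating the mollifier shows that $\|(\bar u,\hat p)\|_{C^4(\R^3\times[0,T])}\le e^{CL^2}$. From the form of \eqref{loss}, for any two pairs $\varphi$ and $\varphi'$,
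\[
|\cJ(\varphi)-\cJ(\varphi')|\le C\big(1+\|\varphi\|_{C^2(\overline Q)}+\|\varphi'\|_{C^2(\overline Q)}\big)^3\|\varphi-\varphi'\|_{C^2(\overline Q)} .
\]
Apply Theorem \ref{thm:appr} on a box in $\R^3\times[0,T]$ containing $\overline Q$. It gives a network with at most $e^{C_2L^2}$ neurons and loss at most $C/L$. For large $N$ take $L=(C_2^{-1}\log N)^{1/2}$, which proves \eqref{rate}. For the remaining values of $N$, use the zero network and enlarge $C$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:method}:}
\begin{proof}
By \eqref{lip} and Theorem \ref{thm:inf}, $\inf_{\mathscr F_N}\cJ_N\to0$. Thus $\cJ_N(u_N,p_N)\to0$, and by \eqref{lip} again $\cJ(u_N,p_N)\to0$. By Theorem \ref{thm:conv}, every subsequence of $u_N$ has a further subsequence which converges in $L^2(Q)$ to a Leray-Hopf solution. This proves the claim.
\end{proof}

\end{document}
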